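# Lower Bounds for Incremental Policy Synthesis with Explicit Progress Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sağlam, Nazeri, Abate, Soudjani and Schmuck (2025) synthesize controllers from a stream of samples. Each sample refines a game abstraction, and a progress measure is then lifted from its previous values. On a Büchi game with $N$ vertices, $L$ of them Büchi, lifting changes at most $N(L+1)$ ranks over any sequence of deletions of environment edges. We ask whether a better choice of ranks can reduce this number.

We prove matching $\Omega(NL)$ lower bounds for online algorithms that store their certificate explicitly. For large $L$, they hold on games of degree two in three regimes:

- for randomized algorithms that never lower a rank, when $L$ is at most of order $N/\log N$;
- for all deterministic algorithms, when $L$ is at most of order $\sqrt N$;
- for all randomized algorithms, with the updates fixed in advance, when $L\le N^{1/100}$.

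The bounds are unconditional, and they allow any ordered set of ranks and unlimited computation. The last two also hold if only a winning strategy of the environment is stored. Up to a polylogarithmic increase in size, all our games arise as learned abstractions of scalar systems with three inputs and Lipschitz constant 22.

## 1 Introduction

**Motivation.** A controller that is synthesized from data should improve as data accumulate, without repeating earlier work. Sağlam et al. (2025) achieve this for almost-sure Büchi specifications. New samples can only weaken the environment in their abstract game, so they keep a ranking of the vertices and raise it where necessary. On sparse abstractions, the resulting bound on the total work is quadratic in the number of cells.

**Challenges.** A bad example for this one algorithm would say little about how far the approach can be improved. A different solver could leave gaps between ranks, lift ahead of time, lower ranks again, or randomize. Moreover, the updates are monotone, so a strategy with which the environment wins at the end also wins at all earlier times. A lower bound must force the same entries to change many times, although a solver that knew the future would never change them.

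**Contribution.** We show that the number of rank changes made by lifting is optimal up to a constant factor in the three regimes listed in the abstract. We then reproduce the hard instances with samples from Lipschitz systems. The results concern explicitly stored certificates. They do not bound the running time of a solver that stores its certificate implicitly or reports only the winning region.

## 2 Overview

**Running Example.** Let an environment vertex, called a *switch*, have two successors $\tau_0$ and $\tau_1$. From either of them the environment can move to a losing sink, or to a Büchi vertex that leads back to the switch. Initially both settings of the switch defeat the controller. If a sample excludes the edge from $\tau_0$ to the sink, the switch must point to $\tau_1$.

Here the solver can be surprised only once. We will build games with $\Omega(N)$ switches in which the average switch is flipped $\Omega(L)$ times, although no switch ever loses an edge.

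**Problem Statement.** In a Büchi game, the controller (Player 0) owns the vertices $V_0$ and wants to visit a set $\mathbf B$ infinitely often. The environment (Player 1) owns $V_1$, and its winning region is $\mathsf{Win}_1$. An *update* deletes an edge that leaves a Player 1 vertex and is not the last edge of that vertex. This is the effect of a shrinking over-approximation.

A *progress measure* (PM) is a map $\rho$ from the vertices to an arbitrary totally ordered set, extended by a largest element $\top$. An edge $(v,w)$ is *progressive* if $\rho(v)\ge\rho(w)$, with strict inequality when $v\in\mathbf B$. The PM is *valid* if every $v$ with $\rho(v)\neq\top$ satisfies the following:

- if $v\in V_0$, all edges leaving $v$ are progressive;
- if $v\in V_1$, some edge leaving $v$ is progressive.

These are the rules of Sağlam et al. for games without fair edges, written without passing to the dual game.

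A *certificate* is one of two objects. It is either a valid PM that avoids $\top$ on $\mathsf{Win}_1$, or a *spoiler*, meaning a positional Player 1 strategy that wins from all of $\mathsf{Win}_1$.

An *algorithm* receives the initial game and then the updates one at a time. It outputs a certificate of a fixed kind at the start and after each update. Its *cost* is the total number of entries in which consecutive outputs differ. Computation is free, and randomized algorithms must always output correct certificates. A PM algorithm is *lift-only* if no rank ever decreases.

An *$(N,L)$-instance* consists of a game and a sequence of updates such that:

- the game has at most $N$ vertices, at most $L$ of them Büchi;
- all in-degrees and out-degrees are at most two;
- Player 1 wins from every vertex at all times.

Such an instance has at most $N$ updates. A certificate for its last game works throughout, so its offline cost is zero.

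**Existing Approaches.** Lifting maintains the least valid PM with values in $\{0,\dots,L,\top\}$, which is a certificate (Jurdziński 2000; Chatterjee and Henzinger 2014). An update can only shrink the set of valid PMs. The least one therefore only increases, and the cost is at most $N(L+1)$. On an $(N,L)$-instance, choosing successors of least rank also maintains a spoiler at cost $O(NL)$.

**Limitation.** This analysis concerns one particular certificate. A game has many others, and it leaves open whether some of them are much more stable.

**Contribution.** We prove that the cost is $\Omega(NL)$ in the following cases, where $C$ is an absolute constant and $L\ge C$.

| | Algorithms | Certificate | Updates | Range |
|---|---|---|---|---|
| ① | randomized, lift-only | PM | drawn in advance | $N\ge CL\log L$ |
| ② | deterministic | PM or spoiler | worst case | $N\ge CL^2$ |
| ③ | randomized | PM or spoiler | drawn in advance | $N\ge L^{100}$ |

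Contribution ④ turns every instance into a scalar control system in which each update is caused by one sample. Proofs and related work are in the appendix.

## 3 Algorithms That Only Lift

For contribution ①, we repeatedly make an unpredictable vertex a bottleneck on the way to the sink. Everything that was ranked below it and depends on it must then be lifted. To do this with few edges, we use the swap-or-not shuffle of Hoang, Morris and Rogaway (2012).

**The Shuffle.** Let $P=2^p$ and $r=3(p+4)$, and identify the positions $1,\dots,P$ with $\{0,1\}^p$. Card $t$ starts at position $t$. Round $j\in[r]$ draws a uniform key $\kappa_j\in\{0,1\}^p$. For each pair $\{x,x\oplus\kappa_j\}$, a fair coin decides whether the two cards are exchanged. Let $\pi(t)$ be the final position of card $t$.

**The Game.** The game depends on the keys but not on the coins. All vertices belong to Player 1. There is a sink with a self-loop, and there are vertices $d_{j,x}$ and $d'_{j,x}$ for $0\le j\le r$ and $x\in[P]$. They are connected as follows:

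- for $j\in[r]$ and $y\in\{x,x\oplus\kappa_j\}$, there are edges $d_{j-1,x}\to d_{j,y}$ and $d'_{j,y}\to d'_{j-1,x}$;
- a path $\Pi_x$ with $W\ge2$ vertices, ends included, leads from $d_{r,x}$ to $d'_{r,x}$;
- $d'_{0,x}$ has an edge to $d_{0,x-1}$ if $x>1$, and to the sink if $x=1$.

The Büchi vertices are the $d_{0,x}$. To *reveal* a coin is to delete the edges that disagree with it, in both copies of the network. In phase $t=1,\dots,P/2$ we reveal the coins on the trajectory of card $t$.

**Theorem 1.** *There is a constant $C$ such that the following holds for all $L\ge C$ and $N\ge CL\log L$. For suitable $P$ and $W$, this construction is a distribution over $(N,L)$-instances on which every randomized lift-only algorithm has expected cost $\Omega(NL)$.*

In particular, no lift-only algorithm has worst-case cost $o(N^2/\log N)$. On these instances, almost all of the cost comes from the refusal to lower ranks.

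**Proposition 2.** *On the instances of Theorem 1, a deterministic PM algorithm that may lower ranks has cost $O(N\log L)$.*

General algorithms therefore require different games.

## 4 Arbitrary Certificates

Contribution ② extends the running example so that the same switches can be attacked in $K$ successive phases.

**Switch Games.** A switch game with parameters $K,P,W$ has four parts.

- *Gates* $g_1,\dots,g_{K+1}$ belong to Player 0. The gate $g_1$ has only a self-loop. For $t\in[K]$, the gate $g_{t+1}$ has edges to $g_t$ and to a vertex $o_t$. The Büchi vertices are $g_2,\dots,g_{K+1}$.
- The *lock* is an acyclic game graph that contains $o_1,\dots,o_K$. Each of its maximal paths ends in a bank.
- *Banks* $x\in[P]$ belong to Player 0. Bank $x$ has edges to $W$ switches of its own. Each of these belongs to Player 1 and has edges to $\tau_{x,0}$ and $\tau_{x,1}$.
- *Terminals* $\tau_{x,b}$ belong to Player 1 and have edges to all gates.

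**Game Updates.** Phase $t\in[K]$ has three steps.

1. Choose a bit $b_t$ and delete the edges $(\tau_{x,1-b_t},g_t)$ for all $x$.
2. Delete some Player 1 edges of the lock.
3. Choose a set $X_t$ of banks into which Player 1 can force the play from $o_t$, using lock edges that are never deleted. Delete $(\tau_{x,b_t},g_t)$ for all $x\notin X_t$.

During phase $t$, a bank is *spent* if it lies in $X_1\cup\dots\cup X_{t-1}$. Given a spoiler, a switch of bank $x$ is *aligned* if it points to $\tau_{x,b_t}$.

**Lemma 3.** *Player 1 wins from every vertex at all times. Consider any spoiler after step 1 and before step 3 of phase $t$. If an unspent bank is reachable from $o_t$ under this spoiler, then all its switches are aligned.*

For a deterministic algorithm, a simple lock suffices. We let Player 1 choose a bank at $o_t$, and we keep deleting the choice that the algorithm makes. The algorithm then has to align the banks one after another.

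**Theorem 4.** *There is a constant $C$ such that the following holds for all $L\ge C$ and $N\ge CL^2$. Every deterministic algorithm that maintains a PM or a spoiler has cost $\Omega(NL)$ on some $(N,L)$-instance.*

The proof also covers randomized algorithms if the updates may depend on their outputs. This is the situation when the current certificate guides where to sample next.

## 5 Randomized Algorithms

If the updates are fixed in advance, the simple lock fails, because a randomly chosen bank is likely to survive many deletions. For contribution ③, we need a lock with two properties. Few banks should open it at the end of a phase, so that few are spent. Until then, each new piece of information should demand many banks that the algorithm has not prepared.

**Lemma 5.** *Let $K$ be a sufficiently large power of two, and put $m=2\log K$, $P=48^m$ and $A=P^2$. There is an acyclic game graph with $O(K^{99})$ edges whose maximal paths end in $P$ banks. It has vertices $v(j,a)$, for $j\in[4^m]$ and $a\in[A]$, with the following properties.*

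*(a) For every $y\in[A]^{4^m}$ there is a set $X(y)$ of at most $P/(8K)$ banks into which Player 1 can force the play from each $v(j,y_j)$.*

*(b) Fix $j$ and a set $Z$ of at most $7P/8$ banks. For all but at most $P$ values $a$, every positional Player 1 strategy leaves at least $12^m$ banks outside $Z$ reachable from $v(j,a)$.*

The graph is a decoder for an iterated error-correcting code, and $X(y)$ represents the encoding of the message $y$. Each phase reveals a random message one symbol at a time. Unless the algorithm has already flipped many switches, the next symbol is likely to make it align $12^m$ further banks. Over a phase this adds up to $4^m\cdot12^m=P$ banks, while only $P/(8K)$ are spent.

**Theorem 6.** *For all sufficiently large $L$ and all $N\ge L^{100}$, there is a distribution over $(N,L)$-instances on which every randomized algorithm that maintains a PM or a spoiler has expected cost $\Omega(NL)$.*

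We have not optimized the exponent 100. The theorem rules out a cost of $N^{1+o(1)}$ for every online algorithm, even on games of degree two.

## 6 From Games to Data

Learned abstractions have geometric structure, and their updates come from samples. Contribution ④ shows that our instances survive both restrictions.

**The Learned Abstraction.** We recall the construction of Sağlam et al. (2025) for a scalar system $x^+=f(x,u)+w$. The noise satisfies $|w|\le\eta$, and $f(\cdot,u)$ has a known Lipschitz bound $L_X$. The samples $(x_i,u,x_i^+)$ with input $u$ define

$$
\begin{aligned}
\mathrm{lo}(x)&=\max_i\big(x_i^+-L_X|x-x_i|\big)-2\eta,\\
\mathrm{hi}(x)&=\min_i\big(x_i^++L_X|x-x_i|\big)+2\eta.
\end{aligned}\tag{1}
$$

For a cell $s$, the over-approximation $\overline F(s,u)$ consists of the cells that meet $[\inf_s\mathrm{lo},\ \sup_s\mathrm{hi}]$. This interval contains $f(s,u)$. The under-approximation consists of the cells inside an interval of length at most $2\eta$. It is empty in our systems, whose cells are wider than that.

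The abstract game is then an ordinary Büchi game. At a cell $s$, Player 0 picks an input $u$. Player 1 then picks a cell of $\overline F(s,u)$ and moves there through an auxiliary vertex with one successor. Fairness at such a vertex is vacuous. We omit the auxiliary vertex for the empty under-approximation, which has no successor.

**Theorem 7.** *For every game with at most $N$ vertices and in- and out-degrees at most two, there is a system on $[0,n]$ with $n=\Theta(N\log^2N)$ unit cells, three inputs, $L_X=22$ and $\eta=1/20$. It comes with a set of Büchi cells and $O(n)$ initial sample locations. The following holds for every $(N,L)$-instance on this game and all noise values.*

*(a) The learned abstract game has $O(n)$ vertices and edges.*

*(b) Each update corresponds to one further sample.*

*(c) At all times, a certificate of the abstract game yields a certificate of the same kind for the current game. Each entry of the latter is read from its own fixed entry of the former, and ranks are copied unchanged.*

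**Corollary 8.** *For infinitely many $n$, consider such systems with $n$ cells and streams of at most $n$ further samples. Maintaining a certificate of the abstract game has worst-case cost*

- *$\Omega(n^2/\log^5n)$ in expectation, for randomized lift-only algorithms;*
- *$\Omega(n^{3/2}/\log^3n)$, for deterministic algorithms;*
- *$\Omega(n^{1.01}/\log^3n)$ in expectation, for all randomized algorithms.*

*In the first and third bounds, the sample locations are fixed in advance.*

Lifting has cost $O(n^2)$ on these systems. Thus no lift-only algorithm improves its worst-case bound by more than a polylogarithmic factor, even in dimension one.

## 7 Conclusion

The $O(NL)$ bound on rank changes is optimal among lift-only algorithms for $L$ up to order $N/\log N$. Allowing ranks to decrease, or storing only a spoiler, does not improve it deterministically for $L$ up to order $\sqrt N$. Randomization does not improve it for $L\le N^{1/100}$.

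For larger $L$, we have not determined the optimal cost of unrestricted algorithms. On games of degree two, the deterministic optimum lies between $\Omega(N^{3/2})$ and $O(N^2)$. By Theorem 1, any PM algorithm with cost $O(N^{2-\varepsilon})$ must sometimes lower ranks.

## A Related Work

**Incremental Game Solving.** Chatterjee and Henzinger (2014) use the PMs of Jurdziński (2000) to solve Büchi games under monotone updates in total time $O(|V||E|)$. Their method generalizes that of Even and Shiloach (1981). Sağlam et al. (2025) develop the approach for fair games learned from data. Our games need no fair edges, so the lower bounds apply to their setting as a special case.

**Lower Bounds for Games.** Czerwiński et al. (2019) bound the size of the universal trees that underlie PMs for parity games. Chatterjee et al. (2016) give conditional time bounds for static generalized Büchi games. Neither result concerns how often a certificate must change. We know of no earlier superlinear bound on this quantity for Büchi games when the algorithm may choose its certificate.

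**Changes to Orders and Forests.** The closest results concern topological orders under arc insertions. For graphs with $n$ vertices and $m$ arcs, Haeupler et al. (2012) prove an $\Omega(n\sqrt m)$ bound. Katriel (2004) proves $\Omega(n^2)$ when the order is stored as a numbering from 1 to $n$. Both bounds assume a *local* algorithm, which moves only vertices between the ends of the new arc. Theorems 4 and 6 place no restriction on which entries change.

Dahlmeier and Hershkowitz (2025) show that maximum arborescence forests can require $\Omega(n^2)$ changes under insertions. Their bound holds even offline, whereas our instances have offline cost zero.

**Borrowed Techniques.** The shuffle and its mixing analysis are due to Hoang et al. (2012). Deleting the option that a deterministic algorithm currently uses is a standard adversary; see, for example, Buchbinder et al. (2025, App. A). Our decoder follows the axis-by-axis view of list recovery for tensor codes (Gopalan et al. 2011; Hemenway et al. 2017). Its analysis also uses the familiar expander argument of removing a largest non-expanding set. Lemma 11 routes through random intermediate positions, as in Valiant (1982).

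## B Notation

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. A vertex is *reachable under* a positional Player 1 strategy if some path to it follows that strategy at all Player 1 vertices. A *flip* is a change in a spoiler's choice at a switch.

A valid PM induces the Player 1 strategy that chooses a successor of least rank, with ties broken in a fixed order. From a vertex whose rank is not $\top$, plays under this strategy use only progressive edges. They therefore never repeat a Büchi vertex. Consequently, every valid PM equals $\top$ outside $\mathsf{Win}_1$, and a PM certificate induces a spoiler.

## C Supplementary Material for Sec. 3

### Mixing

We repeat the argument of Hoang et al. (2012, proof of Theorem 3) in the form that we need.

**Lemma 9.** *Let $t\le P/2$. Condition on the keys and on the trajectories of cards $1,\dots,t-1$. Let $\delta_t$ be the total variation distance between the law of $\pi(t)$ and the uniform law on $[P]\setminus\{\pi(1),\dots,\pi(t-1)\}$. Then $\mathbb E\delta_t\le1/8$.*

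*Proof.* After each round, the earlier cards leave $k=P-t+1$ positions vacant. Let $q_j$ be the conditional law of the position of card $t$ after round $j$. It depends only on the keys and the earlier cards' moves up to round $j$, since later rounds use fresh randomness. Put $S_j=\sum_x(q_j(x)-1/k)^2$, with the sum taken over vacant positions.

Round $j+1$ averages $q_j$ on each pair of two vacant positions and only relocates the other values. Each such pair $\{x,y\}$ decreases $S_j$ by $(q_j(x)-q_j(y))^2/2$. Two given positions are paired with probability $1/P$, and $\sum_{x<y}(q_j(x)-q_j(y))^2=kS_j$. Hence

$$
\mathbb ES_{j+1}=\Big(1-\frac{k}{2P}\Big)\mathbb ES_j\le\frac34\,\mathbb ES_j .
$$

Since $S_0\le1$, we get $\mathbb ES_r\le(3/4)^{3(p+4)}\le1/(16P)$. Cauchy–Schwarz gives $\delta_t\le\frac12\sqrt{PS_r}$, and Jensen's inequality finishes the proof. ∎

### Proof of Theorem 1

Let $P$ be the largest power of two not exceeding $L$. The game has at most $2P(r+1)+PW+1$ vertices. For large $C$ we can therefore take $W=\lfloor N/(2P)\rfloor$. All degrees are at most two.

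If every coin were revealed, a single path through all vertices would remain, ending in the sink. So Player 1 always wins everywhere.

Let $\rho$ and $\rho'$ be the algorithm's PMs before and after phase $t$. Let $T_t$ be the part of this single path from $d_{0,t}$ to the sink. After phase $t$, all coins on the first $t$ trajectories have been revealed. Each vertex of $T_t$ then has exactly one successor, and $T_t$ can be entered only at $d_{0,t}$.

Start at any $v\notin T_t$ and follow edges that are progressive for $\rho'$. Every cycle except the sink's loop contains a Büchi vertex, so this walk reaches the sink. On the way it passes the Büchi vertex $d_{0,t}$ and then $d_{r,\pi(t)}$. Since the algorithm is lift-only,

$$
\rho'(v)>\rho'(d_{r,\pi(t)})\ge\rho(d_{r,\pi(t)}).\tag{2}
$$

Sort the $P-t+1$ positions outside $\{\pi(1),\dots,\pi(t-1)\}$ by $\rho(d_{r,x})$, breaking ties by index. Suppose that $x$ precedes $\pi(t)$. Every $v\in\Pi_x$ lies outside $T_t$ and satisfies

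$$
\rho(v)\le\rho(d_{r,x})\le\rho(d_{r,\pi(t)}).
$$

By (2), all $W$ ranks on $\Pi_x$ change during the phase.

The sorted order depends only on the keys, the earlier trajectories and the algorithm's own randomness. By Lemma 9, the expected number of positions that precede $\pi(t)$ is at least

$$
(P-t)\big(\tfrac12-\mathbb E\delta_t\big)\ge\frac{3P}{16}.
$$

Summing over the $P/2$ phases gives expected cost at least $3P^2W/32=\Omega(NL)$. ∎

### Proof of Proposition 2

Keep a guess for every coin. The guesses assign to card $t$ a route from $d_{0,t}$ to $d'_{0,t}$, and these routes partition the vertices other than the sink. Rank a vertex by the pair consisting of its card and its distance to the end of the route. Order the pairs lexicographically and put the sink lowest. This PM is valid as long as no guess has been contradicted.

When a deletion contradicts a guess, correct it. Only two routes change, so $O(r+W)$ ranks change. Each of the at most $Pr/2$ coins is corrected at most once. The total cost is $O(Pr(r+W))=O(N\log L)$. ∎

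## D Supplementary Material for Sec. 4

### Proof of Lemma 3

In the final game, set $\rho(g_t)=t$. The graph without the gates is acyclic, and every terminal keeps its edge to $g_{K+1}$. We can therefore extend $\rho$ by taking the maximum over successors at Player 0 vertices and the minimum at Player 1 vertices.

Every $x\in X_t$ keeps the edge $(\tau_{x,b_t},g_t)$, so $\rho(x)\le t$. By the choice of $X_t$, it follows that $\rho(o_t)\le t<\rho(g_{t+1})$. Thus $\rho$ is valid and avoids $\top$. It is also valid in every earlier game, which proves the first claim.

Now let $x$ be unspent in phase $t$. After step 1, the terminal $\tau_{x,1-b_t}$ has edges only to gates $g_{t'}$ with $t'>t$. Suppose that $x$ is reachable from $o_t$ under the spoiler and has an unaligned switch. Then Player 0 can move from $o_t$ through that switch to such a gate, descend to $g_{t+1}$, and return to $o_t$. This cycle contains a Büchi vertex, which contradicts the definition of a spoiler. ∎

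### Reduction to Counting Flips

We first reduce the degrees to two. Replace the outgoing edges of each vertex of larger out-degree by a binary tree with the same owner. Replace the incoming edges of each vertex of larger in-degree by a binary tree of vertices with one successor. The new vertices are not Büchi, and the size of the new game is linear in the original number of edges.

To delete an original edge $e$, consider its path in the outgoing tree. Delete the topmost edge of this path below which $e$ is the only surviving original edge. The tail of the deleted edge keeps its other edge, so this is one legal update. The original successors that remain reachable through the tree are exactly the surviving ones.

Player 1 still wins everywhere. A spoiler of the new game gives a spoiler of the original game by following its choices through the trees. Switches keep their two edges, so each flip costs a spoiler algorithm one unit.

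For a PM algorithm, use the induced spoiler from Appendix B. A switch flips only if the rank of one of its successors changes. Each vertex has at most two predecessors, so the cost is at least half the number of flips.

It therefore suffices to count flips in the original switch game.

### Proof of Theorem 4

Take $K=L$ and $P=4K$. In the lock, each $o_t$ belongs to Player 1 and has an edge to every bank. The game has $O(K^2+PW)$ edges. For large $C$ we can choose $W=\Theta(N/P)$ so that at most $N$ vertices result from the degree reduction.

At the start of phase $t$, choose $b_t$ so that at least $PW/2$ switches are unaligned. In step 2, repeatedly delete the edge that the current spoiler selects at $o_t$, until one edge remains. Let $X_t$ consist of the bank at its end.

Every bank is selected at some time between steps 1 and 3. By Lemma 3, each unspent bank is fully aligned at that time. Fewer than $K$ banks are spent, so the phase contains at least

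$$
PW/2-KW=PW/4
$$

flips. The total is at least $KPW/4=\Omega(NL)$. For a deterministic algorithm, this procedure defines a fixed sequence of updates. ∎

## E Supplementary Material for Sec. 5

We use the parameters of Lemma 5. Note that $2^m=K^2$ and $P=24^mK^2$.

### Two Random Objects

**Lemma 10.** *For sufficiently large $K$, the following exist.*

*(a) A map $\chi:[A]^4\to[A]^{24}$ with this property. For every $Y\subseteq[24]\times[A]$ with $|Y|\le P$, at most $|Y|$ words $\omega$ satisfy $(q,\chi_q(\omega))\in Y$ for 12 or more indices $q$.*

*(b) An indexed family of $24^mA$ nonempty subsets of $[P]$, each of size at most $K/8$, such that any $P/64$ members cover more than $15P/16$ elements.*

*Proof.* (a) Choose all values of $\chi$ independently and uniformly. The case $Y=\emptyset$ is trivial. Fix $Y$ of size $k$, where $1\le k\le P=\sqrt A$. A given word has 12 or more symbols in $Y$ with probability at most $2^{24}A^{-6}$. There are at most $(24A)^k$ such sets $Y$, and at most $A^{4k}$ sets of $k$ words. The failure probability is therefore at most

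$$
\sum_{k\ge1}\big(24A\cdot A^4\cdot2^{24}A^{-6}\big)^k=\sum_{k\ge1}\big(24\cdot2^{24}/A\big)^k<1 .
$$

(b) Form each set from $K/8$ independent uniform draws. The probability that some $P/64$ members lie inside some set of size $15P/16$ is at most

$$
2^P\,(24^mA)^{P/64}\,(15/16)^{KP/512}=\Big(2^{64}\,24^mA\,(15/16)^{K/8}\Big)^{P/64}.
$$

This is less than one for large $K$, because $24^mA$ is polynomial in $K$. ∎

### Proof of Lemma 5

**Construction.** We define graphs $\Lambda_0,\dots,\Lambda_m$. The graph $\Lambda_i$ has $4^i$ *slots*, and a vertex $v(j,a)$ for each slot $j$ and each $a\in[A]$.

The graph $\Lambda_0$ consists of the $A$ vertices of its one slot, which we call *leaves*. The graph $\Lambda_i$ contains 24 disjoint copies of $\Lambda_{i-1}$. Its slots are the pairs $(j,c)$, where $j$ is a slot of $\Lambda_{i-1}$ and $c\in[4]$. It has two kinds of new vertices:

- For each $j$ and $\omega\in[A]^4$, a Player 0 vertex $z(j,\omega)$. For every $q\in[24]$, it has an edge to $v(j,\chi_q(\omega))$ in copy $q$.
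- For each slot $(j,c)$ and value $a$, a Player 1 vertex $v((j,c),a)$. It has edges to all $z(j,\omega)$ with $\omega_c=a$.

The graph $\Lambda_m$ has $24^mA$ leaves. Give them to Player 0, index the family of Lemma 10(b) by them, and join each leaf to the banks in its set. For a set $D$ of leaves, let $\Gamma(D)$ be the set of their successors.

The number of edges is $O(m\,24^mA^4)$. This is $O(K^{99})$, since $2\log(24\cdot48^8)<98.6$.

**Property (a).** Suppose that values $y$ are assigned to the slots of $\Lambda_i$. For each slot $j$ of $\Lambda_{i-1}$, let $\omega^j=(y_{(j,1)},\dots,y_{(j,4)})$. From $v((j,c),y_{(j,c)})$, Player 1 moves to $z(j,\omega^j)$. In copy $q$, Player 1 continues recursively with the assignment $j\mapsto\chi_q(\omega^j)$.

Over all starting slots together, this reaches just one leaf in each of the $24^m$ copies of $\Lambda_0$. Let $X(y)$ be the set of successors of these leaves. Then $|X(y)|\le24^mK/8=P/(8K)$.

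**Property (b).** Fix $Z$. Choose a set $D$ of leaves of maximum size subject to

$$
|D|\le P/32\qquad\text{and}\qquad|\Gamma(D)\setminus Z|\le|D|.
$$

The empty set qualifies, so $D$ exists. We have $|D|<P/64$, since otherwise Lemma 10(b) would give $|\Gamma(D)\setminus Z|>P/16$.

Let $D'$ be a nonempty set of at most $P/64$ leaves, disjoint from $D$. By maximality, $|\Gamma(D\cup D')\setminus Z|>|D|+|D'|$. Hence

$$
|\Gamma(D')\setminus Z|>|D'|.\tag{3}
$$

Mark the leaves in $D$. Proceeding upwards, mark a $z$-vertex if at least 12 of its successors are marked. Mark a non-leaf $v$-vertex if any of its successors is marked.

We claim that, in any copy of $\Lambda_i$, each slot has at most as many marked vertices as that copy has marked leaves. This is clear for $i=0$. For a slot $(j,c)$ of $\Lambda_i$, let

$$
Y=\{(q,a): v(j,a)\text{ is marked in copy }q\}.
$$

By induction, $|Y|$ is at most the number of marked leaves in this copy of $\Lambda_i$, and in particular $|Y|\le P$. By Lemma 10(a), at most $|Y|$ vertices $z(j,\omega)$ are marked. Each of them marks one vertex of slot $(j,c)$. This proves the claim. So each slot of $\Lambda_m$ has at most $P$ marked vertices.

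Now fix a positional Player 1 strategy. From an unmarked non-leaf $v$-vertex, it moves to an unmarked $z$-vertex. That vertex has at least 12 unmarked successors, and they lie in different copies. By induction, at least $12^m$ distinct unmarked leaves are reachable from each unmarked $v(j,a)$ of $\Lambda_m$. Since $12^m\le P/64$, we can apply (3) to exactly $12^m$ of them. This proves (b). ∎

### Proof of Theorem 6

Let $K$ be the largest power of two not exceeding $L$. The lock contains one copy of the graph from Lemma 5, shared by all phases. Each $o_t$ belongs to Player 0 and has edges to vertices $o_{t,j}$ for $j\in[4^m]$. Each $o_{t,j}$ belongs to Player 1 and has edges to $v(j,a)$ for all $a\in[A]$.

The switch game has $O(K^{99}+PW)$ edges. Since $N\ge L^{100}$, we can choose $W=\Theta(N/P)$ so that at most $N$ vertices result from the degree reduction.

In phase $t$, draw $b_t$ and $y\in[A]^{4^m}$ uniformly and independently. Step 2 has $4^m$ rounds. Round $j$ deletes all edges of $o_{t,j}$ except the one to $v(j,y_j)$. In step 3, take $X_t=X(y)$. This distribution does not depend on the algorithm, and at most $P/8$ banks are ever spent.

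Fix a phase. With probability at least $1/2$ over $b_t$, at least $PW/2$ switches are unaligned at its start. Condition on this event. Let $T$ be the number of flips in the phase, and put $\theta=\Pr[T\ge PW/8]$.

Call round $j$ *early* if fewer than $PW/8$ flips have occurred in the phase before it starts. Each round is early with probability at least $1-\theta$.

At the start of an early round, more than $3PW/8$ switches are unaligned. So at least $P/4$ banks have $W/8$ or more unaligned switches. Let $Z$ consist of all other banks together with the spent banks. Then $|Z|\le3P/4+P/8=7P/8$.

The symbol $y_j$ is independent of everything that happened before round $j$. With probability at least $1-P/A\ge1/2$, it is not among the exceptional values of Lemma 5(b). In that case, at least $12^m$ banks outside $Z$ are reachable from $o_t$ under the spoiler at the end of the round. By Lemma 3, they are then fully aligned. The round therefore contains at least $12^mW/8$ flips.

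We now have two lower bounds on $\mathbb ET$:

$$
\mathbb ET\ \ge\ \max\Big\{\theta\,\frac{PW}{8},\ \ (1-\theta)\,4^m\,\frac{12^mW}{16}\Big\}\ \ge\ \frac{PW}{24}.
$$

Removing the conditioning and summing over the phases gives at least $KPW/48=\Omega(NL)$ flips in expectation. ∎

## F Supplementary Material for Sec. 6

### Placing a Graph on a Line

**Lemma 11.** *Let a directed graph have at most $N$ vertices and in- and out-degrees at most two. Each edge can be replaced by a path with at least one inner vertex so that the following holds. The resulting graph has an injective placement $\lambda$ in $\{0,\dots,J-1\}$, where $J=\Theta(N\log^2N)$, such that:*

*(a) two successors of the same vertex have adjacent positions;*

*(b) any edges $(v,w)$ and $(v',w')$ with $v\ne v'$ satisfy $|\lambda(w)-\lambda(w')|\le11\,|\lambda(v)-\lambda(v')|$.*

*Proof.* Number the vertices from 0. Give the edges leaving vertex $i$ distinct labels $\alpha(e)\in\{2i,2i+1\}$. Give the edges entering $i$ distinct labels $\beta(e)\in\{2i,2i+1\}$. Let $Q$ be the least power of two with $Q\ge2N$. Choose a power of two $R=\Theta(\log N)$ such that $M=QR=2^d$ satisfies $R>2d+1$.

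We use a base layer and layers $0,\dots,2d$, each with positions $0,\dots,M-1$. Vertex $i$ occupies position $2i$ of the base layer. The path for $e$ has one inner vertex in each other layer. It occupies position $\alpha(e)$ in layer 0 and position $R\beta(e)$ in layer $2d$. In between, each step has the form

$$
c\ \longrightarrow\ 2\min(c,M-1-c)+b,\qquad b\in\{0,1\}.\tag{4}
$$

**Disjoint paths.** An *$i$-block* is an interval of $2^i$ positions that starts at a multiple of $2^i$. For $i<d$, step (4) maps an $i$-block onto an $(i+1)$-block and reaches each of its positions once. Iterating gives two facts for $0\le i\le d$:

- The positions reachable from $c$ in $i$ steps form an $i$-block $I_i(c)$, and each is reached by one walk.
- As $c$ ranges over any $(d-i)$-block, $I_i(c)$ ranges over all $i$-blocks, each exactly once.

In particular, any two positions are joined by exactly one walk of length $d$.

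Route the edges one at a time. For the next edge $e$, choose its position in layer $d$ uniformly, which determines its path. We bound the probability that it meets an earlier path.

In layer $i\le d$, the position of $e$ is uniform on $I_i(\alpha(e))$. An earlier edge $e'$ can be met only if $I_i(\alpha(e'))=I_i(\alpha(e))$. By the second fact, at most $Q/2^{d-i}$ other labels have this property. So the probability of a collision is at most $Q/M=1/R$.

In layer $2d-i$, the position of $e$ is uniform among the $2^i$ positions $c$ with $R\beta(e)\in I_i(c)$. Indeed, each such $c$ is reached from exactly $2^{d-i}$ positions of layer $d$. An earlier edge $e'$ can be met only if $R\beta(e')$ and $R\beta(e)$ lie in the same $i$-block. At most $2^i/R$ other edges have this property. So the probability of a collision is again at most $1/R$.

The total probability is at most $(2d+1)/R<1$. Hence $e$ has a path disjoint from all earlier ones.

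**Placement.** Edges run through the $2d+2$ layers in cyclic order. Give the layers distinct indices in $\{0,\dots,2d+1\}$ by going up through the even numbers and back down through the odd ones. Cyclically consecutive layers then have indices at most two apart. Place position $c$ of the layer with index $k$ at $2Mk+c$, and let $J=2M(2d+2)$.

Property (a) holds by the choice of $\alpha$. For (b), put $\Delta=|\lambda(v)-\lambda(v')|\ge1$. If $v$ and $v'$ share a layer, their successors are at most $2\Delta+1$ apart. This holds for (4) and for the steps out of and into the base layer. If they lie in different layers, then $\Delta>M$. Every edge has length less than $5M$, so their successors are at most $\Delta+10M\le11\Delta$ apart. ∎

### Proof of Theorem 7

**The system.** Apply Lemma 11 and let $n=4J$. Cell $k$ is $[k,k+1)$, with the last cell closed. A vertex $v$ of the subdivided graph is represented by the cell $s(v)=2J+2\lambda(v)$. Call cell 0 the *trap* and cell 1 the *goal*. The Büchi cells are the goal and the cells $s(v)$ with $v\in\mathbf B$.

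The inputs are $0$, $1$ and $*$. Set $f(x,*)=3/2$ for all $x$. For $u\in\{0,1\}$, set $f(\cdot,u)=1/2$ on $[0,1]$, and define it on the closure of $s(v)$ as follows:

- If $v$ has one successor $w$, it is constant and equals the center of $s(w)$.
- If $v\in V_0$ has successors $w_0,w_1$, it is constant and equals the center of $s(w_u)$.
- If $v\in V_1$ has successors $w_0,w_1$, it runs affinely from the center of $s(w_0)$ to the center of $s(w_1)$.

By Lemma 11(a), the slope within such a cell has absolute value at most two. Points of the closed cells $s(v)\ne s(v')$ are at least $|\lambda(v)-\lambda(v')|$ apart. By Lemma 11(b), their values differ by at most $22|\lambda(v)-\lambda(v')|$. The trap is at distance at least $2J-1$ from all these cells, and any two values differ by less than $4J$.

The partial map is therefore 22-Lipschitz. Extend it by linear interpolation, and by a constant after the last of these cells. Its values lie in $[1/2,n-1/2]$, so the noisy system stays in $[0,n]$.

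**The samples.** Initially, sample every input at every multiple of $1/44$ in $[0,n]$, with one exception. For the input $*$, omit the center of the trap and the centers of all cells $s(v)$. Call a cell *uncertain* while its central $*$-sample is missing.

To delete an edge $e$, let $v$ be the first inner vertex on its path, and supply the missing sample of $s(v)$. This is the correspondence in (b).

**The learned sets.** Suppose that a cell $s$ has all its samples for input $u$. Each point of $s$ is then within $1/88$ of a sample in the closure of $s$. By (1), the learned interval extends beyond the image of this closure by at most

$$
22/88+3\eta=0.4
$$

on either side. For $u\in\{0,1\}$, it follows that $\overline F(s(v),u)$ is the single intended cell in the first two cases above. In the third case, it consists of $s(w_0)$, $s(w_1)$ and the cell between them, which is never uncertain.

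If $s$ is not uncertain, the same estimate shows that $\overline F(s,*)$ contains only the goal. If $s$ is uncertain, every $*$-sample is at least $1/44$ away from its center. At that center,

$$
\mathrm{lo}\le\tfrac32+\eta-\tfrac12-2\eta<1,
$$

so $\overline F(s,*)$ contains the trap. This set also lies within the cells $0,1,2$, because the learned interval lies within $1/2+3\eta$ of $3/2$.

Every learned set thus has $O(1)$ cells, which proves (a). None of these conclusions depends on the noise values.

**The certificates.** Player 0 wins from every cell that is not uncertain by playing $*$ forever.

Player 1 wins from every uncertain cell. Against the inputs 0 and 1, it follows a winning strategy of the current game along the subdivided edges. This avoids the first inner vertex of every deleted edge, so the play stays in uncertain cells. Against $*$, it moves to the trap, where it can keep the play forever.

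Consider a PM certificate of the abstract game. Among the cells, it avoids $\top$ exactly on the uncertain ones. Give each original vertex $v$ the rank of $s(v)$. Ranks do not increase along the inner vertices of a surviving path, up to and including its endpoint.

If $v\in V_0$, validity for the inputs 0 and 1 makes every edge of $v$ progressive. If $v\in V_1$, some cell of $\overline F(s(v),0)$ has rank at most that of $s(v)$, and strictly smaller rank if $v\in\mathbf B$. This cell must be uncertain, so it starts the path of a surviving edge, and that edge is progressive. The copied ranks are therefore a PM certificate of the current game.

Now consider a spoiler of the abstract game. For $v\in V_1$, read its response to input 0 at $s(v)$. The response must be an uncertain cell, so it selects a surviving edge. Player 0 can reproduce every play of the resulting strategy in the abstract game, with the same Büchi visits. Hence this strategy is a spoiler of the current game. This proves (c). ∎

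### Proof of Corollary 8

By Theorem 7, an algorithm for the abstract games gives an algorithm for $(N,L)$-instances at no greater cost. The transformation preserves being lift-only. For a deterministic algorithm, fix the noise values arbitrarily. For a randomized algorithm, treat them as part of its randomness.

Apply Theorems 1, 4 and 6 with $L=\Theta(N/\log N)$, $L=\Theta(\sqrt N)$ and $L=\lfloor N^{1/100}\rfloor$, respectively. The costs are $\Omega(N^2/\log N)$, $\Omega(N^{3/2})$ and $\Omega(N^{1.01})$. Substituting $N=\Theta(n/\log^2n)$ gives the three bounds. ∎
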